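\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\aux}{\widetilde{\Gamma}_D}

\title{{\Large\bf The Nucleon of Flow Games with Public Arcs:\\
A Capacity Dichotomy and a Combinatorial Algorithm\\ for the Tractable Case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiplicative approximate core and the nucleon of flow games with private and public arcs.
For unit capacities, Liu, Xiao, Lu and Fang computed the nucleon in polynomial time by solving exponentially large linear programs.
For unit private capacities and integral public capacities, we give a combinatorial algorithm that uses $O(m+n^3(\sigma+\log n))$ arithmetic operations, where the network has $n$ vertices, $m$ arcs and maximum flow value $\sigma\le m$.
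We then classify all fixed sets of permitted rational capacities.
Finding a nucleon allocation is polynomial if there is a single private capacity $a$ and all public capacities are integer multiples of $a$, and it is NP-hard otherwise.
Testing membership in the optimal approximate core is polynomial if there is a single private capacity $a$ and all public capacities are at least $a$, and it is coNP-hard otherwise.
\end{abstract}

\section{Introduction}

In a flow game \cite{KZ82}, the players own the arcs of a network, and a coalition earns the value of the largest flow that it can route.
In the model with public arcs \cite{RMPT96}, some arcs have no owner and are open to every coalition.
Several coalitions may then count on the same public arc, and the core may be empty.

The approximate core responds by guaranteeing each coalition only a fraction of its value.
The nucleon of Faigle et al.\ \cite{FKFH98} refines this guarantee.
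It maximizes the smallest fraction, then the second smallest, and so on, just as the nucleolus \cite{Schm69} does with differences in place of ratios.

The known algorithms for these two lexicographic solutions of flow games concern unit capacities.
Without public arcs, Deng et al.\ \cite{DFS09} computed the nucleolus, and Kern and Paulusma \cite{KP09} gave a combinatorial method that also yields the nucleon.
With public arcs, the nucleolus was computed by Potters et al.\ \cite{PRB06} when the core is non-empty and by Lu et al.\ \cite{LXF26} in general.
Liu et al.\ \cite{LXLF24} described the optimal approximate core by minimum cuts and proved that the nucleon can be computed in polynomial time.
Their algorithm optimizes through separation oracles, so it relies on the ellipsoid method, and no explicit running time is given.
For general capacities, testing core membership is coNP-hard \cite{FZCD02}, and computing the nucleolus or the nucleon is NP-hard \cite{DFS09,KP09}.
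For the related class of matching games, Aziz and Cs\'aji \cite{AC26} recently found a combinatorial nucleon algorithm.

This paper strengthens the results of \cite{LXLF24} in two ways.
First, for unit private and integral public capacities, we compute the nucleon without linear programming, in $O(m+n^3(\sigma+\log n))$ operations on numbers of polynomial size (Theorem \ref{thm:nucleon}).
The core may be empty.
For unit capacity networks without parallel arcs, the bound is $O(n^4)$.
The key fact is that each stage of the lexicographic optimization is a system of $O(n^2)$ difference constraints, whose right-hand sides are distances in the residual graph of a single flow.
One parametric sweep then solves all stages together.

Second, we determine exactly which sets of capacities are tractable, assuming $\mathrm{P}\ne\mathrm{NP}$ (Theorem \ref{thm:dichotomy}).
Any two distinct private capacities, such as $1$ and $2$, make both solution concepts hard, even on acyclic networks without public arcs.
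With unit private capacities the two concepts behave differently.
The cut description of the approximate core holds whenever the public capacities are at least $1$ (Theorem \ref{thm:core}), whereas any one non-integral value for the public capacities makes the nucleon NP-hard.

Section \ref{sec:prelim} fixes the notation and recalls the auxiliary game of \cite{LXLF24}.
Sections \ref{sec:core} and \ref{sec:nucleon} treat the core and the nucleon of that game.
Section \ref{sec:hard} contains two reductions, and Section \ref{sec:main} derives the main theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cooperative game theory}

Let $\Gamma=(N,\gamma)$ be a game with $\gamma:2^N\to\mathbb{R}_{\ge0}$, $\gamma(\emptyset)=0$ and $\gamma(N)>0$.
Write $x(S)=\sum_{e\in S}x(e)$.
The set of \emph{allocations} is $\chi(\Gamma)=\{x\in\mathbb{R}^N_{\ge0}:x(N)=\gamma(N)\}$, and the \emph{$\epsilon$-approximate core} is
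\[
\mathcal{C}_\epsilon(\Gamma)=\{x\in\chi(\Gamma):x(S)\ge(1+\epsilon)\gamma(S)\ \text{ for all }S\subseteq N\}.
\]
The \emph{core} is $\mathcal{C}(\Gamma)=\mathcal{C}_0(\Gamma)$.
The \emph{optimal approximate core} is $\mathcal{C}_{\epsilon^*}(\Gamma)$, where $\epsilon^*\le0$ is the largest $\epsilon$ with $\mathcal{C}_\epsilon(\Gamma)\neq\emptyset$.

The \emph{excess} of $S$ is $x(S)-\gamma(S)$.
Its \emph{relative excess} is $(x(S)-\gamma(S))/\gamma(S)$, read as $+\infty$ if $\gamma(S)=0$.
Let $\theta(x)$ list the relative excesses of all $S\ne\emptyset,N$ in non-decreasing order.
The \emph{nucleon} $\eta(\Gamma)$ consists of the allocations with lexicographically maximum $\theta(x)$.
It is non-empty by compactness.
We use the sequential scheme of \cite{FKFH98} in the following form.

\begin{lemma}\label{lem:stage}
Let $\eta(\Gamma)\subseteq X\subseteq\chi(\Gamma)$, and let $\mathcal{S}\subseteq 2^N$ contain every coalition whose payoff is not constant on $X$.
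If some $\hat x\in X$ satisfies $\hat x(S)\ge(1+\epsilon)\gamma(S)$ for all $S\in\mathcal{S}$, then so does every $x\in\eta(\Gamma)$.
In particular, $\eta(\Gamma)\subseteq\mathcal{C}_{\epsilon^*}(\Gamma)$.
\end{lemma}
\begin{proof}
The claim is clear for coalitions of constant payoff.
These contribute the same entries to $\theta(x)$ and $\theta(\hat x)$, and deleting common entries preserves the lexicographic order of sorted vectors.
So the least remaining entry of $\theta(x)$ is at least that of $\theta(\hat x)$, which is at least $\epsilon$.
For the last claim, take $X=\chi(\Gamma)$ and $\mathcal{S}=2^N$.
\end{proof}

\subsection{Flow game}

Let $D=(V,E;c;s,t)$ be a directed network with source $s$, sink $t$ and positive rational capacities $c$.
Arcs may be parallel.
Put $n=|V|$ and $m=|E|$.
The arc set is partitioned into the set $N$ of \emph{private} arcs and the set $M$ of \emph{public} arcs.
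In the flow game $\Gamma_D=(N,\gamma)$, the value $\gamma(S)$ is the maximum value of an $s$-$t$ flow on $S\cup M$.
Vectors in $\mathbb{R}^N$ are extended by zero on $M$, and $\mathscr{P}$ is the set of $s$-$t$ paths.
To have $\gamma(\emptyset)=0<\gamma(N)$, we make the following assumption.

\begin{assumption}
$\mathscr{P}$ is non-empty, and no path in $\mathscr{P}$ is entirely public.
\end{assumption}

Let $\sigma=\gamma(N)$.
A \emph{private cut} is a subset of $N$ that meets every $s$-$t$ path.
Let $\kappa$ be the minimum size of a private cut.
By Menger's theorem, $\kappa$ is also the maximum number of $s$-$t$ paths no two of which share a private arc.
For unit capacities, $\sigma$ and $\kappa$ are the numbers $\sigma_E$ and $\sigma_N$ of \cite{LXLF24}.
We refer to \cite{Schr03} for standard facts on flows and shortest paths.

\subsection{Auxiliary game}

Suppose that all private capacities equal $1$, so that $\sigma\le\kappa$.
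Following \cite{LXLF24}, the \emph{auxiliary game} $\aux$ is obtained from $\Gamma_D$ by changing the value of $N$ to $\kappa$.
Multiplying the allocations by $\kappa/\sigma$ applies one increasing function to all entries of $\theta$.
Hence, as observed in \cite{FKFH98},
\begin{equation}\label{eq:scale}
\eta(\Gamma_D)=\frac{\sigma}{\kappa}\,\eta(\aux).
\end{equation}

\section{The core of $\aux$}\label{sec:core}

In this section, all private capacities equal $1$ and all public capacities are at least $1$.
They need not be integral.
For unit capacities, the results of this section are essentially in \cite{LXLF24}, and the potentials go back to \cite{PRB06}.

\begin{lemma}\label{lem:paths}
A vector $x\in\mathbb{R}^N_{\ge0}$ satisfies $x(S)\ge\gamma(S)$ for all $S\subseteq N$ if and only if $x(P)\ge1$ for all $P\in\mathscr{P}$.
Moreover, $\mathcal{C}(\aux)$ is the convex hull of the incidence vectors of minimum private cuts.
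\end{lemma}
\begin{proof}
The path inequalities are necessary because $\gamma(N\cap P)\ge1$.
Conversely, decompose an acyclic maximum flow of $S$ into paths $P$ with weights $\lambda_P$.
Each private arc carries at most one unit, so $\gamma(S)=\sum_P\lambda_P\le\sum_P\lambda_Px(P)\le x(S)$.

Thus every minimum private cut gives a point of $\mathcal{C}(\aux)$.
Now let $x\in\mathcal{C}(\aux)$, and let $d(v)$ be the distance from $s$ to $v$ under the lengths $x$.
For $\xi\in[0,1)$, the arcs $(u,v)$ with $d(u)\le\xi<d(v)$ form a private cut.
The average of their incidence vectors over $\xi$ is at most $x$, and its coordinate sum is at least $\kappa=x(N)$.
So it equals $x$, and all cuts of positive weight in this average are minimum.
\end{proof}

Give the public arcs unlimited capacity for a moment, and let $B$ be the support of an acyclic integral maximum flow.
Then $B$ is the union of a set $\mathscr{B}$ of $\kappa$ paths in $\mathscr{P}$ that share no private arc.
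Let $U$ be the vertex set of $B$.
A \emph{jump} is a walk in $E\setminus B$ with both ends in $U$; it may also pass through $U$.
Let
\[
R=\{(u,v):\text{there is a $u$-$v$ jump, or there is an arc $(v,u)$ in $B\cap N$}\}.
\]
Let $\Phi$ be the set of \emph{potentials}, that is, vectors $\phi\in\mathbb{R}^U$ with
\[
\phi(t)-\phi(s)=1,\qquad \phi(u)=\phi(v)\ \text{ for }(u,v)\in B\cap M,\qquad \phi(u)\ge\phi(v)\ \text{ for }(u,v)\in R.
\]
For $\phi\in\mathbb{R}^U$, put $x_\phi(e)=\phi(v)-\phi(u)$ if $e=(u,v)\in B\cap N$, and $x_\phi(e)=0$ otherwise.
The \emph{drop} of a $u$-$v$ jump is $\phi(u)-\phi(v)$.
If $\phi\in\Phi$ and $P\in\mathscr{P}$ is split in any way into arcs of $B$ and jumps, then telescoping gives
\begin{equation}\label{eq:drop}
x_\phi(P)=1+(\text{the sum of the drops of these jumps}).
\end{equation}

\begin{lemma}\label{lem:potential}
$\mathcal{C}(\aux)=\{x_\phi:\phi\in\Phi\}$, and $x_\phi$ determines $\phi\in\Phi$ up to an additive constant.
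\end{lemma}
\begin{proof}
For $\phi\in\Phi$ we have $x_\phi\ge0$, and summing over $\mathscr{B}$ gives $x_\phi(N)=\kappa$.
So $x_\phi\in\mathcal{C}(\aux)$ by \eqref{eq:drop} and Lemma \ref{lem:paths}.
Conversely, let $x\in\mathcal{C}(\aux)$.
Since $x(N)=\kappa$, each path of $\mathscr{B}$ has length exactly $1$ and is therefore a shortest path, and $x$ vanishes outside $B$.
The distances from $s$ thus form a potential $\phi$ with $x_\phi=x$.
The last claim holds because $B$ is connected.
\end{proof}

\section{The nucleon of $\aux$}\label{sec:nucleon}

In this section, all private capacities equal $1$, all public capacities are integers, and $\kappa\ge2$.
A \emph{nucleon potential} is a $\phi\in\Phi$ with $x_\phi\in\eta(\aux)$.
By Lemmas \ref{lem:stage} and \ref{lem:potential}, every nucleon allocation has one.

\subsection{Fixed coalitions}

A stage of the computation is described by a partition of $U$ into \emph{classes} and an affine space
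\[
\Lambda=\{\phi^0+\psi:\psi\in\mathbb{R}^U\text{ is constant on each class}\},\qquad\text{where }\phi^0\in\Phi.
\]
We require that $s$ and $t$ share a class, as do the two ends of each arc in $B\cap M$.
A pair, arc or walk with ends in $U$ is \emph{crossing} if its ends lie in different classes.
Thus every crossing arc of $B$ is private.

A coalition $S$ is \emph{fixed} if $x_\phi(S)$ is constant on $\Lambda$, and \emph{unfixed} otherwise.
This depends only on the partition, and $N$ is always fixed.
For $\epsilon\ge0$, define
\begin{align*}
\Phi_\epsilon&=\{\phi\in\Lambda\cap\Phi: x_\phi(S)\ge(1+\epsilon)\gamma(S)\text{ for all unfixed }S\},\\
\Psi_\epsilon&=\{\phi\in\Lambda\cap\Phi: \phi(u)-\phi(v)\ge\epsilon\text{ for all crossing }(u,v)\in R\}.
\end{align*}
By Lemma \ref{lem:stage},
\begin{equation}\label{eq:stage}
\text{if $\Lambda$ contains all nucleon potentials and $\Phi_\epsilon\ne\emptyset$, then $\Phi_\epsilon$ contains them too.}
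\end{equation}
The next lemma adapts an estimate from \cite{LXLF24}.

\begin{lemma}\label{lem:base}
$\Phi_\epsilon\subseteq\Psi_\epsilon$.
\end{lemma}
\begin{proof}
Let $\phi\in\Phi_\epsilon$, and let $e$ be a crossing arc of $B$.
As $\kappa\ge2$, some $P\in\mathscr{B}$ avoids $e$.
The coalition $(N\cap P)\cup\{e\}$ has payoff $1+x_\phi(e)$, is unfixed, and has value at least $1$.
Hence $x_\phi(e)\ge\epsilon$.

Now let $Q$ be a crossing $u$-$v$ jump.
Take an $s$-$u$ path $P_1$ and a $v$-$t$ path $P_2$ in $B$.
If they share a crossing arc $e$, then $\phi(u)-\phi(v)\ge x_\phi(e)\ge\epsilon$, since $\phi$ is non-decreasing along $B$.
Otherwise $x_\phi(P_1\cap P_2)$ is constant on $\Lambda$.
The coalition $N\cap(P_1\cup Q\cup P_2)$ has payoff $1+\phi(u)-\phi(v)-x_\phi(P_1\cap P_2)$, so it is unfixed.
Its value is at least $1$, and again $\phi(u)-\phi(v)\ge\epsilon$.
\end{proof}

\subsection{A system of difference constraints}

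From now on in this section, a \emph{flow} is an integral feasible flow $g$ in $D$.
Its value $|g|$ is the net outflow at $s$, of either sign.
Let $S_g=\{e\in N:g(e)=1\}$, so that $\gamma(S_g)\ge|g|$.
Given $\phi\in\Lambda$ and $\epsilon$, the \emph{profit} of $g$ is
\[
p(g)=(1+\epsilon)|g|-x_\phi(S_g).
\]

The residual graph $G_f$ of a flow $f$ has a forward copy of $e$, of length $x_\phi(e)$, if $f(e)<c(e)$.
It has a backward copy of $e$, of length $-x_\phi(e)$, if $f(e)>0$.
It also has two \emph{terminal arcs}: $(s,t)$ of length $1+\epsilon$, and $(t,s)$ of length $-(1+\epsilon)$.
Denote these lengths by $\ell$.
Pushing one unit around a cycle $C$ of $G_f$ gives a flow $g$ with
\begin{equation}\label{eq:push}
|g|\ge|f|-1\qquad\text{and}\qquad p(g)=p(f)-\ell(C).
\end{equation}
Conversely, for every flow $g$, the difference $g-f$ decomposes into cycles of $G_f$ of total length $p(f)-p(g)$.
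So $f$ has maximum profit if and only if $G_f$ has no negative cycle.

The \emph{reduced length} of a walk in $G_f$ from $u\in U$ to $v\in U$ is its length plus $\phi(u)-\phi(v)$.
Copies of arcs of $B$ have reduced length $0$.
The terminal arcs $(s,t)$ and $(t,s)$ have reduced lengths $\epsilon$ and $-\epsilon$.
A \emph{link} is a walk in $G_f$ that has both ends in $U$ and uses only copies of arcs of $E\setminus B$.
A $u$-$v$ link has length $0$ and reduced length $\phi(u)-\phi(v)$.

A walk is \emph{inner} if it is a concatenation of copies of arcs of $B$, terminal arcs and non-crossing links.
Its reduced length is then the same for all $\phi\in\Lambda$.
Let $H$ be the digraph on $U$ with an arc for each step of these three kinds, weighted by reduced length; links with the same ends give a single arc.
The walks of $H$ represent the inner walks.

We call $f$ \emph{settled at $\epsilon$} if
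\begin{itemize}[nosep]
\item $|f|\ge1$,
\item the support of $f$ is acyclic and contains no crossing jump, and
\item $H$ has no negative cycle.
\end{itemize}
For such a flow, let $\delta(u,v)$ be the distance in $H$, and put $\Pi=p(f)$.
Decomposing $f$ into paths and telescoping as in \eqref{eq:drop} shows that $S_f$ is fixed.
Hence neither $\delta$ nor $\Pi$ depends on $\phi\in\Lambda$.

The following lemma says that shortest walks never need a crossing link.
The residual distances at the nucleon are therefore known before the nucleon itself is.

\begin{lemma}\label{lem:shortcut}
Let $f$ be settled at $\epsilon$, and let $\phi\in\Psi_\epsilon$.
Then $G_f$ has no negative cycle.
For all $u,v\in U$, the least reduced length of a $u$-$v$ walk in $G_f$ is $\delta(u,v)$, and $\delta(u,v)\le\epsilon$.
\end{lemma}
\begin{proof}
Let $F$ be the support of $f$.
Every vertex of $F$ lies on an $s$-$t$ path in $F$.
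A path in $F$ between two vertices of $U$ consists of arcs of $B$ and non-crossing jumps.
Traversed backward, it is an inner walk of reduced length at most $0$.

We first show that $\delta(u,v)\le\epsilon$.
From $u$, follow $B$ toward $t$ up to the first vertex of $F$.
The arcs passed carry no flow, so their forward copies are in $G_f$.
Return to $s$ backward along $F$, and take the terminal arc $(s,t)$.
Fix an $s$-$v$ path in $B$, and let $z$ be its last vertex in $F$.
Go from $t$ backward along $F$ to $z$, and then along that path to $v$.
This walk is inner and has reduced length at most $\epsilon$.

A cycle that misses $U$ has length $0$.
It thus remains to replace an arbitrary link by an inner walk with the same ends and length at most $0$.

Let $W$ consist of $U$ and the vertices of $F$.
For $w\in W\setminus U$, follow $F$ backward and forward from $w$ until $U$ is first reached, at $w^-$ and $w^+$ respectively.
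This gives a $w^-$-$w^+$ jump in $F$.
So $w^-$ and $w^+$ share a class, and we assign this class to $w$.
For $w\in U$, put $w^-=w^+=w$.
The ends of any arc $(z,w)\in F\setminus B$ now have the same class, since the arc extends to a $z^-$-$w^+$ jump in $F$.

Cut the link into pieces at its vertices in $W$.
Consider a piece from $w$ to $z$ whose ends have different classes.
A backward copy is a piece by itself and stays within a class, so this piece uses only forward copies.
It therefore extends along $F$ to a crossing $w^-$-$z^+$ jump, and $\phi(w^-)-\phi(z^+)\ge\epsilon$.
Replace the piece by three walks: backward along $F$ from $w$ to $w^-$, a shortest inner walk from $w^-$ to $z^+$, and backward along $F$ from $z^+$ to $z$.
The first and third have length $0$.
The second has length
\[
\delta(w^-,z^+)-\phi(w^-)+\phi(z^+)\le\epsilon-\epsilon=0.
\]
After all these replacements, the parts outside the inserted inner walks are links along which the class does not change.
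So the whole walk is inner.
\end{proof}

For a settled flow $f$, consider the following inequalities, one for each \emph{crossing} pair $(u,v)$ of the stated kind.
\begin{subequations}\label{eq:sys}
\begin{align}
\phi(u)-\phi(v)&\ge\epsilon &&\text{if }(u,v)\in R,\label{eq:sys.a}\\
\phi(u)-\phi(v)&\ge\Pi-\delta(v,u) &&\text{if there is a $u$-$v$ link},\label{eq:sys.b}\\
\phi(u)-\phi(v)&\ge\Pi-f(e)\,\delta(v,u) &&\text{for }e=(v,u)\in B.\label{eq:sys.c}
\end{align}
\end{subequations}
We show that they describe $\Phi_\epsilon$.
Their necessity is proved in a stronger form, which the algorithm will need.

\begin{lemma}\label{lem:witness}
Let $f$ be settled at $\epsilon$, and let $\phi\in\Psi_\epsilon$.
Let $\lambda$ be the left side minus the right side of \eqref{eq:sys.b} or \eqref{eq:sys.c} for a pair $(u,v)$.
Take any coarsening of the partition, possibly the partition itself, that separates $u$ from $v$.
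Then some coalition $S$ is unfixed for this coarsening and satisfies
\[
\gamma(S)\ge|f|-1\qquad\text{and}\qquad x_\phi(S)-(1+\epsilon)\gamma(S)\le\lambda .
\]
\end{lemma}
\begin{proof}
Let $\Lambda'\subseteq\Lambda$ be the affine space through $\phi$ that belongs to the coarsening.

For \eqref{eq:sys.b}, close the link by a shortest inner $v$-$u$ walk.
Throughout $\Lambda$, this closed walk has length $\phi(u)-\phi(v)+\delta(v,u)$.
This is not constant on $\Lambda'$, and it equals $\Pi+\lambda$ at the given $\phi$.
Split the walk into cycles.
One of them, say $C$, has non-constant length on $\Lambda'$.
At $\phi$ none of them is negative, by Lemma \ref{lem:shortcut}, so $\ell(C)\le\Pi+\lambda$.
Push one unit around $C$ to obtain $g$.
By \eqref{eq:push}, $S_g$ is unfixed for the coarsening, $|g|\ge|f|-1$ and $p(g)\ge-\lambda$.
Take $S=S_g$.

For \eqref{eq:sys.c}, put $g=f$ if $f(e)=0$.
Otherwise, obtain $g$ by pushing one unit around the cycle formed by the backward copy of $e$ and a shortest $v$-$u$ path of $G_f$.
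This cycle has length $\delta(v,u)$.
In both cases $g(e)=0$, $|g|\ge|f|-1$ and $p(g)=x_\phi(e)-\lambda$.
Since $x_\phi(e)$ is not constant on $\Lambda'$, one of $S_g$ and $S_g\cup\{e\}$ is unfixed for the coarsening.
Call it $S$.
Then $x_\phi(S)-(1+\epsilon)\gamma(S)\le x_\phi(e)-p(g)=\lambda$.
\end{proof}

\begin{lemma}\label{lem:system}
If $f$ is settled at $\epsilon$, then $\Phi_\epsilon=\{\phi\in\Lambda:\phi\text{ satisfies }\eqref{eq:sys}\}$.
\end{lemma}
\begin{proof}
The inclusion $\subseteq$ follows from Lemmas \ref{lem:base} and \ref{lem:witness}.
Conversely, let $\phi\in\Lambda$ satisfy \eqref{eq:sys}.
The conditions defining $\Phi$ that lie within a class hold throughout $\Lambda$, so \eqref{eq:sys.a} gives $\phi\in\Psi_\epsilon$.
Let $S$ be unfixed, and let $g$ be a maximum flow of $S$.
We must show that $p(g)\le x_\phi(S\setminus S_g)$.
Decompose $g-f$ into cycles of $G_f$.
By Lemma \ref{lem:shortcut} none is negative.
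Hence $p(g)\le\Pi$, and $p(g)\le\Pi-\ell(C)$ for each of these cycles $C$.

Case 1: $S\setminus S_g$ contains a crossing arc $e=(v,u)\in B$.
If $f(e)=1$, one of the cycles uses the backward copy of $e$ and so has length at least $\delta(v,u)$.
For either value of $f(e)$, we obtain $p(g)\le\Pi-f(e)\delta(v,u)\le x_\phi(e)$ from \eqref{eq:sys.c}.

Case 2: there is no such arc.
Then $S\setminus S_g$ is fixed, so $S_g$ is unfixed.
As $S_f$ is fixed, one of the cycles, say $C$, has non-constant length on $\Lambda$.
Thus $C$ meets $U$ and is not inner, so it contains a crossing link, from $u$ to $v$ say.
Lemma \ref{lem:shortcut} and \eqref{eq:sys.b} give $\ell(C)\ge\phi(u)-\phi(v)+\delta(v,u)\ge\Pi$.
Hence $p(g)\le0$.
\end{proof}

\subsection{The algorithm}

We first make the dependence of \eqref{eq:sys} on $\epsilon$ explicit.
Let $H_0$ be $H$ without its terminal arcs, and let $\delta_0$ denote its distances, which may be infinite and do not depend on $\epsilon$.
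A flow that is settled at $\epsilon$ has $\epsilon\le\delta_0(s,t)$, and it remains settled as $\epsilon$ grows to $\delta_0(s,t)$.
A path uses at most one terminal arc, so
\[
\delta(v,u)=\min\{\delta_0(v,u),\ \ \delta_0(v,s)+\epsilon+\delta_0(t,u),\ \ \delta_0(v,t)-\epsilon+\delta_0(s,u)\}.
\]
Moreover, $\Pi$ is affine in $\epsilon$ with slope $|f|$.
Writing one inequality for each finite term of the minimum turns \eqref{eq:sys} into a system $\Sigma$ of inequalities
\[
\phi(u)-\phi(v)\ge\alpha+k\epsilon,\qquad k\in\{1,\ |f|-1,\ |f|,\ |f|+1\}.
\]
We view such an inequality as an arc of \emph{rate} $k$ from the class of $v$ to the class of $u$.

We raise $\epsilon$ and contract cycles of tight inequalities as they appear.
This technique comes from parametric shortest paths and minimum balancing \cite{KO81,YTO91}; see \cite{SR94} for a related method for assignment games.
The additional difficulty here is that $\Sigma$ changes with the flow and with the partition.

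The algorithm maintains $\epsilon$, a potential $\phi$, a flow $f$ and the partition.
The space $\Lambda$ is the one through $\phi$.
It also maintains a set $\mathcal{T}$ of inequalities forming a branching on the classes, that is, a forest in which each class has at most one entering arc.
The \emph{speed} $r(A)$ of a class $A$ is the sum of the rates on the path of $\mathcal{T}$ from its root to $A$.
An inequality of $\Sigma$ from $A'$ to $A$ of rate $k$ is \emph{closing} if $r(A)<r(A')+k$.

Start with $\epsilon=0$, $\mathcal{T}=\emptyset$ and the finest permitted partition.
Let $\phi$ be an integral potential of a minimum private cut, and let $f$ be the unit flow on one path of $\mathscr{B}$.
While there are at least two classes, perform a move and then the one step among the other three that applies.

\begin{description}
\item[Move.] Raise $\epsilon$ at unit speed, and raise $\phi$ on each class $A$ at speed $r(A)$.
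Stop, possibly at once, when a closing inequality is tight or $\epsilon=\delta_0(s,t)$.
If there are tight closing inequalities, choose one, from $A'$ to $A$ say.
\item[Pivot.] If $A$ is not an ancestor of $A'$ in $\mathcal{T}$, make the chosen inequality the arc of $\mathcal{T}$ entering $A$.
\item[Merge.] If $A$ is an ancestor of $A'$, unite the classes on the $A$-$A'$ path of $\mathcal{T}$, and contract this path.
\item[Augment.] If no closing inequality is tight, consider each arc of $\mathcal{T}$ that came from \eqref{eq:sys.b} or \eqref{eq:sys.c} for the current $f$.
Replace it by the inequality of rate $|f|-1$ that has the same two sides at the current $\epsilon$, and call this an \emph{old} arc.
Expand a shortest $s$-$t$ path of $H_0$ into a walk in $G_f$, and delete closed subwalks to obtain a path.
Augment $f$ by one unit along this path, and cancel all cycles in the support.
\end{description}
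After each step, $\Sigma$ and the speeds are updated.
When one class is left, return $x_\phi$.

\begin{lemma}\label{lem:invariant}
Every move stops, and the following statements hold throughout the algorithm.
\begin{enumerate}[label=\roman*),nosep]
\item $f$ is settled at $\epsilon$, and $\phi\in\Phi_\epsilon$.
\item $\Phi_\epsilon$ contains every nucleon potential.
\item Each arc of $\mathcal{T}$ is tight at $\phi$ and is satisfied by every nucleon potential.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially $\Phi_0=\Phi\subseteq\Lambda$.
Every link is then a jump, so $H$ has non-negative weights.
Hence the statements hold at the start.
Let $\phi^*$ be any nucleon potential.

\emph{Move.}
Some path of $\mathscr{B}$ leaves the class of $s$ and returns to it.
Its crossing arcs give a closed walk of inequalities \eqref{eq:sys.a}.
These have rate $1$, so one of them is closing, and the move stops.
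The move leaves $\Lambda$ unchanged and keeps $f$ settled.
Only closing inequalities lose slack, so $\phi$ continues to satisfy $\Sigma$.
Lemma \ref{lem:system} gives i), and \eqref{eq:stage} gives ii).

The arcs of $\mathcal{T}$ stay tight by the definition of the speeds.
We check that $\phi^*$ satisfies them.
An arc that came from \eqref{eq:sys.a} is still in $\Sigma$.
An arc that came from \eqref{eq:sys.b} or \eqref{eq:sys.c} for the current $f$ is implied by the current version of that inequality, because merges can only decrease $\delta_0$.
In both cases ii) and Lemma \ref{lem:system} apply.

Now consider an old arc for the pair $(u,v)$, created at $\epsilon_0\le\epsilon$ when the flow had value $\tau$.
Let $\lambda$ be its slack at $\phi^*$ at that moment.
The inequality \eqref{eq:sys.b} or \eqref{eq:sys.c} that implied it then had slack at most $\lambda$.
Apply Lemma \ref{lem:witness} at that moment to $\phi^*$, taking the present partition as the coarsening.
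It yields a coalition $S$ that is unfixed now, so ii) gives
\[
0\le x_{\phi^*}(S)-(1+\epsilon)\gamma(S)\le\lambda-(\epsilon-\epsilon_0)(\tau-1).
\]
The last expression is the present slack of the old arc at $\phi^*$.
This proves iii).

\emph{Pivot.}
The new arc is tight and belongs to $\Sigma$, and nothing else in i)--iii) changes.

\emph{Merge.}
The vector $\phi^*-\phi$ is constant on each class.
It does not decrease along an inequality that is tight at $\phi$ and satisfied by $\phi^*$.
The united classes lie on a cycle of such inequalities, so $\phi^*-\phi$ is constant on their union.
Thus $\phi^*$ lies in the new $\Lambda$.
No coalition becomes unfixed, so $\phi$ and $\phi^*$ lie in the new $\Phi_\epsilon$.
By Lemma \ref{lem:shortcut}, applied before the merge, $G_f$ has no negative cycle at $\phi$.
Hence the new $H$ has none, and $f$ remains settled.

\emph{Augment.}
Here $\epsilon=\delta_0(s,t)$, and no closing inequality is tight.
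Continuing the move slightly would keep \eqref{eq:sys.a} valid.
So there is a $\phi'\in\Psi_{\epsilon'}$ with $\epsilon'>\epsilon$.
Evaluate lengths and profits at $\phi'$ and $\epsilon$.
By Lemma \ref{lem:shortcut}, $G_f$ has no negative cycle, so $f$ has maximum profit.
The expanded walk has length $1+\epsilon$, and the path obtained from it is no longer.
Cancelling cycles does not lower the profit.
So the new flow $f'$, of value $|f|+1$, also has maximum profit, and its graph $H$ has no negative cycle.

Every $s$-$t$ path $P$ in the support of $f'$ has $x_{\phi'}(P)\le1+\epsilon$, since otherwise removing it would raise the profit.
Each jump in the support extends to such a path, so by \eqref{eq:drop} its drop is at most $\epsilon<\epsilon'$.
It is therefore not crossing, and $f'$ is settled.
The set $\Phi_\epsilon$ is unchanged, and so are the arcs of $\mathcal{T}$ when evaluated at the current $\epsilon$.
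\end{proof}

\begin{lemma}\label{lem:time}
The nucleon $\eta(\aux)$ is a singleton.
The algorithm finds it with $O(m+n^3(\sigma+\log n))$ arithmetic operations and comparisons on numbers of polynomial size.
\end{lemma}
\begin{proof}
Once a single class is left, $x_\phi$ is constant on $\Lambda$.
By Lemma \ref{lem:invariant}, it is then the only nucleon allocation.
It remains to bound the work.

We bundle parallel arcs that agree in their membership of $N$ and, once it is known, of $B$.
Apart from $O(m)$ operations for bundling and output, we then work on graphs with $O(n^2)$ arcs.
One maximum flow computation and one flow decomposition give $B$ and the initial data in $O(n^3)$ operations.
For each ordered pair of classes and each of the at most four rates, we keep only the strongest inequality of $\Sigma$.
For each class, we store the first value of $\epsilon$ at which a closing inequality entering it becomes tight.
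Given the links and $\delta_0$, these data can be rebuilt in $O(n^2)$ operations.
A move then takes $O(n)$ operations.

\emph{Augmentations.}
There are fewer than $\sigma$.
Each takes $O(n^3)$ operations, including a transitive closure for the links and the Floyd--Warshall algorithm for $\delta_0$.

\emph{Merges.}
Treat a merge as a sequence of unions of two classes.
There are fewer than $n$ unions in total.
A union only adds arcs to $H_0$, and each new arc has an end in the smaller class.
Inserting all new arcs at one vertex $z$ takes $O(n^2)$ operations: update the distances from and to $z$, and then update all pairs through $z$.
A vertex lies in the smaller class at most $\log_2n$ times.
So the merges take $O(n^3\log n)$ operations.

\emph{Pivots.}
A pivot raises the speeds on the subtree $Y$ rooted at $A$ by a positive integer.
We recompute the stored value for each class in $Y$.
For any other class, only inequalities coming from $Y$ are affected, and they can only become tight sooner.
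So the pivot takes $O(n|Y|)$ operations.

Fix a vertex and follow the speed of its class, which is an integer in $[0,(n-1)(\sigma+1)]$.
A merge of $j+1$ classes lowers it by at most $j(\sigma+1)$.
An augmentation lowers each rate in $\mathcal{T}$ by at most $2$, and hence the speed by at most $2n$.
The total decrease is $O(n\sigma)$, so the speed rises $O(n\sigma)$ times.
The sizes $|Y|$ therefore sum to $O(n^2\sigma)$, and the pivots take $O(n^3\sigma)$ operations.

\emph{Size of the numbers.}
Let $q$ be a common denominator of the differences of $\phi$ within classes, with $q=1$ initially.
All finite values of $\delta_0$ and all constants $\alpha$ are multiples of $1/q$.
This includes old arcs, since augmentations occur at $\epsilon=\delta_0(s,t)$.
Each root class contains a vertex whose potential has never moved, and the arcs of $\mathcal{T}$ are tight.
So $\phi(u)-r(A)\epsilon$ is a multiple of $1/q$ for every class $A$ and $u\in A$.
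Consequently each move ends at a multiple of $1/(jq)$ for an integer $1\le j\le n(\sigma+1)$.
At a merge we replace $q$ by $jq$, so $q\le(n(\sigma+1))^n$ throughout.
Finally, \eqref{eq:sys.a} forces $\epsilon\le1$.
\end{proof}

\section{Flow games with other capacities}\label{sec:hard}

We now give two reductions.
The first exploits the fact that two different capacities can force a group of arcs to be used entirely or not at all.

\begin{lemma}\label{lem:two}
Fix coprime positive integers $p<q$.
On acyclic networks with no public arcs and all capacities in $\{p,q\}$, testing membership in $\mathcal{C}_{\epsilon^*}(\Gamma_D)$ is coNP-hard, and finding an allocation in $\eta(\Gamma_D)$ is NP-hard.
\end{lemma}
\begin{proof}
We reduce from one-in-three 3SAT without negations, which is NP-complete \cite{GJ79}.
Given $h\ge1$ clauses of three variables each, it asks for a $0/1$ assignment in which every clause has sum $1$.
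Introduce two more variables $y_1,y_2$, and associate with each clause $\{z_1,z_2,z_3\}$ the equation
\begin{equation}\label{eq:clause}
z_1+z_2+z_3=y_1+2y_2 .
\end{equation}
If the instance is satisfiable, these equations have a $0/1$ solution with $(y_1,y_2)=(1,0)$.
Otherwise every $0/1$ solution has $y_1=y_2$, because complementing all variables preserves \eqref{eq:clause}.

\emph{The network $D_0$.}
A \emph{block} has two vertices $u,v$ and $p$ parallel arcs $(u,v)$ of capacity $q$.
It also has $q$ input arcs entering $u$ and $q$ output arcs leaving $v$, all of capacity $p$.
For each variable, including $y_1$ and $y_2$, build a chain of $2h$ blocks by identifying one output of each block with one input of the next.
Each chain has at least $2h$ spare inputs and $2h$ spare outputs.
For each clause, add a vertex.
It is the head of one spare output from the chain of each of its three variables.
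It is the tail of one spare input of the chain of $y_1$ and of two spare inputs of the chain of $y_2$.
All remaining inputs start at $s$, and all remaining outputs end at $t$.
The resulting network $D_0$ is acyclic and has no arc $(s,t)$.
Let $E_0$ be its arc set, $\gamma_0$ its characteristic function, and $\sigma_0=\gamma_0(E_0)$.

Call $S\subseteq E_0$ \emph{balanced} if saturating $S$ and leaving all other arcs empty gives a flow.
The set $E_0$ is balanced, so complements of balanced sets are balanced.
At a vertex of a block, conservation reads $ip=jq$ with $0\le i\le q$ and $0\le j\le p$.
Hence $(i,j)$ is $(0,0)$ or $(q,p)$, and a balanced set is a union of whole chains.
At a clause vertex, conservation is \eqref{eq:clause}.
Thus the balanced sets correspond to the $0/1$ solutions of the equations.

Number the vertices in a topological order $\pi$, from $\pi(s)=0$ to $\pi(t)=\nu$.
For $e=(u,v)$, put $w_0(e)=2c(e)(\pi(v)-\pi(u))$.
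If $g$ is an integral maximum flow on $S$, then
\[
w_0(S)-2\nu\gamma_0(S)=2\sum_{e=(u,v)\in S}\big(c(e)-g(e)\big)\big(\pi(v)-\pi(u)\big).
\]
This is $0$ if $S$ is balanced, and at least $2$ otherwise.
Choose arcs $e_1$ and $e_2$ in the chains of $y_1$ and $y_2$.
Obtain $w$ from $w_0$ by subtracting $1$ at $e_1$ and adding $1$ at $e_2$.
Then $w$ is a positive integer vector, and $w(E_0)=2\nu\sigma_0$.

\emph{The network $D$.}
Replace each $e\in E_0$ by a path of $w(e)$ arcs of capacity $c(e)$.
Add a set $Z$ of $k=2\nu\sigma_0^2$ parallel arcs $(s,t)$ of capacity $p$.
All arcs are private.
The network $D$ has polynomial size, and $\sigma=\sigma_0+kp$.
Its core is non-empty \cite{KZ82}, so the core is the optimal approximate core and contains the nucleon.

Let $\hat x$ be the allocation that pays $p$ to each arc of $Z$ and $1/(2\nu)$ to every other arc.
A coalition consists of the complete paths of some $S\subseteq E_0$, some number $j$ of arcs from incomplete paths, and a subset of $Z$.
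Its excess at $\hat x$ is
\begin{equation}\label{eq:excess}
\frac{w(S)-2\nu\gamma_0(S)+j}{2\nu}.
\end{equation}
Let $x\in\eta(\Gamma_D)$, and put $\Delta=\sum_{e\in N}\max\{\hat x(e)-x(e),0\}$.

Suppose that the instance is satisfiable.
Some balanced $S$ contains $e_1$ but not $e_2$.
With $j=0$, the excess \eqref{eq:excess} is $-1/(2\nu)$.
So $\hat x$ is not in the core.
Since $x$ is in the core, $\Delta\ge1/(2\nu)$.

Suppose that the instance is not satisfiable.
Then \eqref{eq:excess} is $0$ if $S$ is balanced and $j=0$, and it is at least $1/(2\nu)$ otherwise.
So $\hat x$ is in the core.
A coalition of excess $0$ has a complement of excess $0$.
Their values add up to $\sigma$, so their payoffs are constant on the core.
In particular, $x(Z)=kp$.
Apply Lemma \ref{lem:stage} with $X=\mathcal{C}(\Gamma_D)$, with $\epsilon=1/(2\nu\sigma)$, and with $\mathcal{S}$ the family of coalitions of positive excess at $\hat x$.
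For $e\notin Z$ we have $Z\cup\{e\}\in\mathcal{S}$, and therefore
\[
x(e)\ge\frac{kp}{2\nu\sigma}=\Big(1-\frac{\sigma_0}{\sigma}\Big)\hat x(e).
\]
For $e\in Z$ we have $x(e)\ge p=\hat x(e)$.
Hence $\Delta\le\sigma_0^2/\sigma<1/(2\nu)$.

Thus $\hat x$ is in the core exactly when the instance is not satisfiable, and any nucleon allocation decides the instance through $\Delta$.
\end{proof}

In the second reduction the approximate core is easy, by Lemma \ref{lem:paths}.
The difficulty comes from the denominators of the relative excesses.

\begin{lemma}\label{lem:fraction}
Fix a non-integral rational number $b>1$.
On acyclic networks with all private capacities $1$ and all public capacities $b$, finding an allocation in $\eta(\Gamma_D)$ is NP-hard.
\end{lemma}
\begin{proof}
Write $b=q/p$ in lowest terms, so that $q>p\ge2$.
Choose $1\le h<p$ with $hq\equiv1\pmod p$.
Then $hb=j+1/p$ for an integer $j\ge1$.

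We reduce from $2p$-dimensional matching.
The input consists of disjoint sets $X_1,\dots,X_{2p}$ of size $d$ and a family of tuples in their product.
The question is whether there are $d$ disjoint tuples.
This problem is NP-hard, since we can repeat a coordinate of $3$-dimensional matching \cite{GJ79}.
Call the elements of $X_1,\dots,X_p$ \emph{left} and the other elements \emph{right}.

\emph{The network $D_0$.}
There is a vertex for each element, and the arcs are as follows.
\begin{itemize}[nosep]
\item A left element $y$ has $h$ public arcs $(s,y)$ and $j$ private arcs $(y,t)$.
\item A right element $y$ has $j$ private arcs $(s,y)$ and $h$ public arcs $(y,t)$.
\item A tuple $T$ has a private arc $(u_T,v_T)$ between two new vertices.
It has a public arc $(y,u_T)$ for each left $y\in T$, and a public arc $(v_T,y)$ for each right $y\in T$.
\end{itemize}
Let $(N_0,\gamma_0)$ be the game on $D_0$.
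Every $s$-$t$ path has exactly one private arc, and every private arc lies on such a path.
Call $S\subseteq N_0$ \emph{saturable} if $\gamma_0(S)=|S|$.
All capacities are multiples of $1/p$, so every other $S$ has $|S|-\gamma_0(S)\ge1/p$.
Let $\omega$ be the largest size of a saturable set.

We claim that $\omega\ge2pdj+d$ if and only if there are $d$ disjoint tuples.
Given such tuples, saturate all $2pdj$ private arcs at the elements.
Each element can still pass $1/p$, which suffices to saturate the $d$ tuple arcs.
Conversely, let a saturable set have $\alpha$ arcs at left elements, $\beta$ arcs at right elements, and $\lambda$ tuple arcs.
Then $\alpha,\beta\le pdj$.
The public arcs at $s$ and at $t$ give $\alpha+\lambda\le pdj+d$ and $\beta+\lambda\le pdj+d$.
If $\alpha+\beta+\lambda\ge2pdj+d$, it follows that $\alpha=\beta=pdj$ and $\lambda=d$.
Each element then exchanges at most $1/p$ with the tuples.
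So each chosen tuple takes this whole amount at each of its elements, and the chosen tuples are disjoint.
This proves the claim, and it remains to read $\omega$ off a nucleon.

\emph{The network $D$.}
Let $L=p(|N_0|+q+1)$.
Add to $D_0$ two vertices $w,w'$ and the following arcs:
\begin{itemize}[nosep]
\item a set $N_1$ of $q+2$ private arcs $(s,w)$;
\item a set $N_2$ of $q+1$ private arcs $(w,w')$;
\item $p$ public arcs $(w',t)$, which have total capacity $q$;
\item a $w$-$t$ path $P$ of $L$ private arcs through new vertices.
\end{itemize}
For a coalition $S$, let $i_1=|S\cap N_1|$ and $i_2=|S\cap N_2|$.
Let $i_3=1$ if $P\subseteq S$, and $i_3=0$ otherwise.
Then
\[
\gamma(S)=\gamma_0(S\cap N_0)+g,\qquad\text{where }g=\min\{i_1,\ \min\{i_2,q\}+i_3\}.
\]
We have $\kappa=|N_0|+q+2$.
Any matching of $N_1$ with the $q+2$ routes leaving $w$ extends to $\kappa$ paths that share no private arc, and these paths must all be tight in $\mathcal{C}(\aux)$.
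By Lemma \ref{lem:paths}, $\mathcal{C}(\aux)$ therefore consists of the vectors $x\ge0$ such that, for some $\xi\in[0,1]$,
\[
x=1\text{ on }N_0,\qquad x=\xi\text{ on }N_1,\qquad x=1-\xi\text{ on }N_2,\qquad x(P)=1-\xi .
\]
For these vectors, $x(S)-\gamma(S)$ is the following sum of four non-negative terms:
\begin{equation}\label{eq:four}
\big(|S\cap N_0|-\gamma_0(S\cap N_0)\big)+(i_1-g)\,\xi+(i_2+i_3-g)(1-\xi)+(1-i_3)\,x(S\cap P).
\end{equation}

Put $\Omega=\omega+q$ and $\epsilon=1/(\Omega+1+L\Omega)$.
Define $\hat x\in\mathcal{C}(\aux)$ by $\xi=\epsilon(\Omega+1)$ and $\hat x(e)=\epsilon\Omega$ for $e\in P$.
Let $S$ have non-constant payoff on $\mathcal{C}(\aux)$.
We check that $\hat x(S)-\gamma(S)\ge\epsilon\gamma(S)$.
If $S\cap N_0$ is not saturable, the first term of \eqref{eq:four} is at least $1/p\ge\gamma(S)/L\ge\epsilon\gamma(S)$.
Otherwise $\gamma(S)\le\Omega+i_3$, and one of the last three terms is not identically zero.
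If it is the second or the third, its value at $\hat x$ is at least $\epsilon(\Omega+1)$.
If it is the fourth, then $i_3=0$, and its value at $\hat x$ is at least $\epsilon\Omega$.

By Lemma \ref{lem:stage}, every $x\in\eta(\aux)$ satisfies the same inequalities.
Let $S_0$ consist of a largest saturable set and $q$ arcs of $N_2$.
The coalition $S_0\cup N_1\cup P$ has value $\Omega+1$ and excess $\xi$, so $\xi\ge\epsilon(\Omega+1)$.
For $e\in P$, the coalition formed by $S_0$, $e$ and $q$ arcs of $N_1$ has value $\Omega$ and excess $x(e)$, so $x(e)\ge\epsilon\Omega$.
These lower bounds add up to $1=\xi+x(P)$.
Hence $x=\hat x$.

By \eqref{eq:scale}, in the nucleon of $\Gamma_D$ an arc of $N_1$ receives $1+1/\Omega$ times as much as an arc of $P$.
This determines $\omega$.
\end{proof}

\section{The approximate core and nucleon of $\Gamma_D$}\label{sec:main}

We now return to the original game.
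The first theorem extends the description in \cite{LXLF24} to non-integral public capacities.

\begin{theorem}\label{thm:core}
Suppose that all private capacities equal $1$ and all public capacities are at least $1$.
Then $\epsilon^*=\sigma/\kappa-1$, and
\[
\frac{\kappa}{\sigma}\,\mathcal{C}_{\epsilon^*}(\Gamma_D)=\{x\in\mathbb{R}^N_{\ge0}:x(N)=\kappa,\ x(P)\ge1\text{ for all }P\in\mathscr{P}\}.
\]
This set is the convex hull of the incidence vectors of minimum private cuts.
\end{theorem}
\begin{proof}
Let $\epsilon>-1$.
By Lemma \ref{lem:paths}, an allocation $x$ lies in $\mathcal{C}_\epsilon(\Gamma_D)$ if and only if $x(P)\ge1+\epsilon$ for all $P\in\mathscr{P}$.
Summing over $\mathscr{B}$ shows that this requires $(1+\epsilon)\kappa\le\sigma$.
When equality holds, $\mathcal{C}_\epsilon(\Gamma_D)=\frac{\sigma}{\kappa}\mathcal{C}(\aux)$, which is non-empty and has the stated form by Lemma \ref{lem:paths}.
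\end{proof}

\begin{theorem}\label{thm:nucleon}
Suppose that all private capacities equal $1$ and all public capacities are integers.
If $\kappa=1$, then $\eta(\Gamma_D)=\mathcal{C}(\Gamma_D)$.
Otherwise $\eta(\Gamma_D)$ is a singleton.
In both cases, a combinatorial algorithm finds a nucleon allocation with
\[
O\big(m+n^3(\sigma+\log n)\big)
\]
arithmetic operations and comparisons on numbers of polynomial size, where $\sigma\le|N|$.
\end{theorem}
\begin{proof}
For $\kappa\ge2$, combine Lemma \ref{lem:time} with \eqref{eq:scale}.
For $\kappa=1$ we argue as in \cite{LXLF24}.
Here $\sigma=1$, the core is non-empty, and all coalitions have value $0$ or $1$.
Every core allocation pays exactly $1$ to every coalition of value $1$.
So $\theta$ is constant on the core, and the nucleon equals the core.
One maximum flow computation finds a minimum private cut, and thus a core allocation.
\end{proof}

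Up to scaling, and unless $\mathrm{P}=\mathrm{NP}$, the capacities in Theorems \ref{thm:core} and \ref{thm:nucleon} are exactly the tractable ones.

\begin{theorem}\label{thm:dichotomy}
Fix sets $K_N\neq\emptyset$ and $K_M$ of positive rational numbers.
Consider the flow games whose private capacities lie in $K_N$ and whose public capacities lie in $K_M$.
\begin{enumerate}[label=\roman*)]
\item Membership in $\mathcal{C}_{\epsilon^*}(\Gamma_D)$ can be tested in polynomial time if $K_N=\{a\}$ and $K_M\subseteq[a,\infty)$ for some $a$.
Otherwise the test is coNP-hard.
\item An allocation in $\eta(\Gamma_D)$ can be found in polynomial time if $K_N=\{a\}$ and $K_M\subseteq a\mathbb{Z}$ for some $a$.
Otherwise finding one is NP-hard.
\end{enumerate}
Both hardness statements hold for acyclic networks.
\end{theorem}
\begin{proof}
Multiplying all capacities by a positive constant multiplies both solution concepts by that constant.
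So the positive statement in i) follows from Theorem \ref{thm:core}, using two maximum flow computations and one shortest path computation.
The positive statement in ii) follows from Theorem \ref{thm:nucleon}.

If $K_N$ has at least two elements, scale two of them to coprime integers and apply Lemma \ref{lem:two}.
Now let $K_N=\{a\}$.
Suppose that some $b\in K_M$ is smaller than $a$.
A private arc of capacity $b$ can be replaced by a private arc of capacity $a$ followed by a public arc of capacity $b$, and the game does not change.
So Lemma \ref{lem:two} applies again.
This proves i).
In the only case of ii) that is left, some $b\in K_M$ exceeds $a$ and is not an integer multiple of $a$.
Divide all capacities by $a$ and apply Lemma \ref{lem:fraction}.
\end{proof}

\end{document}
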